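# Tight Last-Iterate Rates of the Scaled Conjugate Gradient Method for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaled conjugate gradient (SCG) method of Sato, Izumi, and Iiduka has an $\mathcal O(N^{-1/2})$ rate for an inner-product measure of stationarity, even when the gradient is merely continuous. That rate concerns an average over all iterations. We determine how much of it can be transferred to the last iterate, for constant parameters and a fixed preconditioner. Without noise, the last iterate has no rate. If the stochastic gradient has a nondegenerate Gaussian component, the optimally tuned worst-case rate is $\Theta(N^{-1/4})$. It becomes $\Theta(N^{-(1+\nu)/(4+2\nu)})$ for $\nu$-Hölder gradients. For Lipschitz gradients, the rate $\Theta(N^{-1/3})$ also holds for the expected squared gradient norm. The results cover stochastic gradient descent and momentum, and they require neither convexity nor a Łojasiewicz inequality. The lower bound uses a loss function that turns gradient noise into a clock and releases the iterate down a cliff at a prescribed time. The upper bound shows that no loss function provides a more accurate clock.

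## 1 Introduction

Training a neural network normally returns the final parameter vector. Nonconvex convergence rates, however, usually describe an average over the run or a randomly selected iterate. This applies to stochastic gradient descent (SGD) (Ghadimi and Lan, 2013) and to the SCG method (Sato et al., 2024). The performance measures in these two analyses are, respectively,

$$U_n:=\mathbb E\|\nabla f(x_n)\|^2\qquad\text{and}\qquad V_n(x):=\mathbb E\langle x_n-x,\nabla f(x_n)\rangle .$$

Table 1 compares their bounds with ours.

**Table 1.** Bounds for a constant learning rate (LR) $\alpha$ and $N\ge\alpha^{-2}$ iterations. The last three rows use Assumption 2.1. The tuned rate in the second row requires $\beta$ and $\delta$ to tend to zero.

| Result | Gradient | Measure | Constant LR | Tuned rate |
|---|---|---|---|---|
| SGD (Ghadimi and Lan, 2013) | Lipschitz | average of $U_n$ | $\mathcal O(\alpha+\frac1{\alpha N})$ | $\mathcal O(N^{-1/2})$ |
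| SCG (Sato et al., 2024) | continuous | average of $V_n$ | $\mathcal O(\alpha+\beta+\delta+\frac1{\alpha N})$ | $\mathcal O(N^{-1/2})$ |
| This paper | continuous | $V_N$ | $\Theta(\alpha+\frac1{\alpha\sqrt N})$ | $\Theta(N^{-1/4})$ |
| This paper | $\nu$-Hölder | $V_N$ | $\Theta(\alpha+\frac1{\alpha^{1/(1+\nu)}\sqrt N})$ | $\Theta(N^{-\frac{1+\nu}{4+2\nu}})$ |
| This paper | Lipschitz | $V_N$ and $U_N$ | $\Theta(\alpha+\frac1{\sqrt{\alpha N}})$ | $\Theta(N^{-1/3})$ |

### 1.1 Motivation

We study the SCG method with constant parameters, no bias correction, and a fixed preconditioner $\mathsf H\succ O$. The substitution $x\mapsto\mathsf H^{1/2}x$ preserves $V_n$, so we take $\mathsf H=I$.

> **Algorithm 1** (SCG method with constant parameters)
>
> **Require:** $\alpha\in(0,1)$, $\beta\in[0,1)$, $\gamma\ge0$, $\delta\in[0,1/2]$, and $x_0,G_{-1},m_{-1}\in\mathbb R^d$.
>
> For $n=0,1,\dots$, obtain a stochastic gradient $g_n$ at $x_n$ and set
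> 1. $G_n:=(1+\gamma)g_n-\delta G_{n-1}$,
> 2. $m_n:=\beta m_{n-1}+(1-\beta)G_n$,
> 3. $x_{n+1}:=x_n-\alpha m_n$.

Momentum is the case $\gamma=\delta=0$, and SGD is the case $\beta=\gamma=\delta=0$.

Sato et al. (2024) bound $\liminf_nV_n(x)$ and the average of $V_n(x)$. Because their measure is linear in the gradient, they need no modulus of continuity for $\nabla f$. Our first question is whether this feature also permits a bound on $V_N(x)$ itself.

Some additional assumption is necessary. Gradient descent on $f(x)=\cos x$ is an increasing bijection of $(0,\pi)$. For every $N$, we can therefore choose $x_0$ so that $x_N=\pi/2$. Then $V_N(\pi)=\pi/2$ and $U_N=1$.

This example stores the time in a tiny distance from a maximizer, and noise destroys that information. Our second question is whether a loss function can keep time in spite of noise. The third is whether the parameters $\gamma$ and $\delta$ affect the answer.

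### 1.2 Contribution

Theorem 3.1 gives a polynomial last-iterate rate whenever the noise has a nondegenerate Gaussian component. In particular, $\limsup_n|V_n(x)|=\mathcal O(\alpha)$. In this setting, the lower limit of Sato et al. can thus be replaced by an upper limit, and their additive terms in $\beta$ and $\delta$ can be removed.

Theorem 3.2 gives a matching lower bound in dimension $18$, for every fixed $(\beta,\gamma,\delta)$. Proposition 3.3 then identifies the best rate over small constant learning rates. That rate is polynomially slower than the averaged rate, and the SCG direction does not change its exponent.

### 1.3 Related work

For nonconvex losses, convergence of the last gradient to zero is known under various conditions on diminishing learning rates (Bertsekas and Tsitsiklis, 2000; Mertikopoulos et al., 2020; Jin et al., 2025). These works give no global rate for it. Sebbouh et al. (2021) give rates for the smallest gradient along the run, and Dutta et al. (2023) locate an approximately stationary point among the final iterates. For convex losses, last-iterate rates are well understood (Shamir and Zhang, 2013; Kornowski and Shamir, 2026).

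Raginsky et al. (2017) control the final iterate of Langevin dynamics through a spectral gap, which can be exponentially small in the inverse temperature. Here the temperature is of order $\alpha$, and our argument does not require convergence to equilibrium. We know of no earlier tight polynomial last-iterate rate for general nonconvex losses.

Several ingredients of the proofs are known.

- Lemma A.1 adapts the auxiliary sequence used for momentum (Ghadimi et al., 2015).
- Lemma A.2 is a discrete coupling by change of measure (Arnaudon et al., 2006).
- Lemma A.3 is a local form of the zero–two law (Ornstein and Sucheston, 1970), proved by Mineka's coupling (see Lindvall, 1992).
- Our clock is a two-temperature ratchet (see Reimann, 2002). Chaudhari and Soatto (2018) observed that anisotropic noise produces persistent currents in SGD.
- The principle that an accurate clock must dissipate energy comes from stochastic thermodynamics (Barato and Seifert, 2016).

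Section 2 states the assumptions, Section 3 the results, and Section 4 the construction. Section 5 discusses the limits of the analysis. All proofs are in Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Notation and definitions

Put $w_n:=(G_{n-1},m_{n-1})$, with norm $\|w_n\|:=\|G_{n-1}\|+\frac12\|m_{n-1}\|$. The state of Algorithm 1 is $z_n:=(x_n,w_n)$. We write $\mathrm{TV}\in[0,1]$ for total variation distance and $\mathrm{KL}$ for relative entropy. Set

$$a:=\frac{1+\gamma}{1+\delta}\,\alpha,\qquad \lambda:=\max\{3/4,\beta\},\qquad S(t):=\sqrt{1+t^2}.$$

### 2.2 Assumptions

**Assumption 2.1.** There are $\nu\in[0,1]$, $M,L,D\ge1$, and $\Sigma\succ O$ such that the following hold.

- **(B1)** The function $f$ is continuously differentiable, $\mathbb E[\mathsf G(x,\xi)]=\nabla f(x)$, and $\|\mathsf G(x,\xi)\|\le M$.
- **(B2)** $g_n=\mathsf G(x_n,\xi_n)+Z_n$, where $(\xi_n)$ and $(Z_n)$ are independent i.i.d. sequences and $Z_n\sim\mathcal N(0,\Sigma)$.
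- **(B3)** $\|\mathsf G(x,\xi)-\mathsf G(y,\xi)\|\le L\|x-y\|^\nu$.
- **(B4)** The initial state is deterministic, $\|w_0\|\le\alpha^{-1/2}$, and $\sup_n\mathbb E[\|x_n\|^2\mathbf 1\{\|x_n\|>D\}]\le\alpha^2$.

For $\nu=0$, (B3) follows from (B1) with $L=2M$. This is the smoothness level of Sato et al. (2024). Condition (B4) relaxes their bounded-iterate assumption enough to allow Gaussian tails. Under (B2), $(z_n)$ is a Markov chain, whose kernel we denote by $P$.

We call $d,M,L,D,\|\Sigma\|,\|\Sigma^{-1}\|$ the *data*. Positive constants $c$ and $C$ may depend on the data and on $\nu,\beta,\gamma,\delta$, but never on $\alpha$ or $N$. The symbol $o(1)$ refers to $\alpha\to0$.

### 2.3 Tools from probability

**(F1)** If $e_n$ is a function of $\xi_0,\dots,\xi_n,Z_0,\dots,Z_{n-1}$, then the relative entropy of $(\xi_n,Z_n+e_n)_{n<b}$ with respect to $(\xi_n,Z_n)_{n<b}$ is at most $\frac12\|\Sigma^{-1}\|\sum_{n<b}\mathbb E\|e_n\|^2$. This follows from the chain rule for relative entropy.

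**(F2)** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Section 2.4).

**(F3)** (Harris' theorem; Hairer and Mattingly, 2011; Hairer et al., 2011.) Let a Markov kernel $K$ and a function $\mathcal U\ge1$ satisfy $K\mathcal U\le\lambda_0\mathcal U+C_0$, where $\lambda_0<1$. Suppose that
$$\mathrm{TV}(K(z,\cdot),K(z',\cdot))\le1-c_0\quad\text{whenever}\quad\mathcal U(z)+\mathcal U(z')\le\frac{4C_0}{1-\lambda_0}.$$
Then $K$ has an invariant probability measure $\pi$, and
$$|K^i\psi(z)-\pi(\psi)|\le C_1\lambda_1^i\,\mathcal U(z)\sup|\psi|.$$
The constants $C_1$ and $\lambda_1<1$ depend only on $\lambda_0,C_0,c_0$.

## 3 Last-Iterate Analyses of Algorithm 1

### 3.1 Outline of the results

Define
$$r:=\alpha^{1/(1+\nu)},\qquad b:=\lceil r^{-2\nu}\rceil+5. \tag{1}$$

In $b$ iterations, noise moves the iterate a distance of order $r$. At that scale, the variation of the gradient cannot dominate the noise. A typical block of $b$ iterations therefore contributes a timing error of order $b$, and these errors accumulate to order $\sqrt{bN}$.

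A descent of order one takes about $1/\alpha$ iterations. The probability of timing it to occur at iteration $N$ is thus of order $1/(\alpha\sqrt{bN})$, or equivalently $1/(r\sqrt N)$. The following theorems make both directions of this estimate precise.

### 3.2 Detailed results

**Theorem 3.1.** Suppose that Assumption 2.1 holds. For all $N\ge\alpha^{-2}$ and $\|x\|\le D$,
$$|V_N(x)|\le C\left(\alpha+\frac1{\alpha^{1/(1+\nu)}\sqrt N}\right).$$
If $\nu=1$, the same bound holds for $U_N$. For fixed $\nu>0$ and $(\beta,\gamma,\delta)$, the constant $C$ is bounded by a polynomial in the data.

**Theorem 3.2.** Fix $\nu\in[0,1]$ and $(\beta,\gamma,\delta)$. Let $d=18$ and $D=40$. There exist $M,L,\Sigma$ and $\alpha_0,c>0$ with the following property.

For all $\alpha\le\alpha_0$ and $N\ge\alpha^{-2}$, there are $f\in C^\infty(\mathbb R^{18})$, an initial state, and $\|x\|\le D$ such that Assumption 2.1 holds with $\mathsf G=\nabla f$ and
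$$V_N(x)\ge c\left(\alpha+\frac1{\alpha^{1/(1+\nu)}\sqrt N}\right).$$
If $\nu=1$, the same assertion holds for $U_N$.

The next proposition also covers learning rates below $N^{-1/2}$.

**Proposition 3.3.** Fix the data in Theorem 3.2. Let $W(\alpha,N)$ be the supremum of $V_N(x)$ over $\|x\|\le D$ and all instances satisfying Assumption 2.1. As $N\to\infty$,
$$\inf_{0<\alpha\le\alpha_0}W(\alpha,N)=\Theta\!\left(N^{-\frac{1+\nu}{4+2\nu}}\right).$$
This order is attained by $\alpha=N^{-(1+\nu)/(4+2\nu)}$. For $\nu=1$, the same holds with $U_N$ in place of $V_N(x)$.

## 4 Construction of the Loss Function

Write $x=(p,y,v)\in\mathbb R\times\mathbb C^8\times\mathbb R$, and take $\Sigma=\mathsf{diag}(1,\sigma^2,\dots,\sigma^2)$. A small constant $\sigma$ and a large constant $\Lambda$ will be fixed in Lemma A.10. Suppose that $\alpha$ is small and
$$\alpha^{-2}\le N\le\alpha^{-2}r^{-2}. \tag{2}$$
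Put
$$\rho:=\Lambda r,\qquad h:=a^2/\rho^2,\qquad\omega:=r^{7/8},\qquad\epsilon:=\omega^\nu .$$
Then $h\le(1+\gamma)^2\Lambda^{-2}$, $\epsilon\omega=\alpha^{7/8}$, and $c\rho^{-2}\le hN\le C\rho^{-4}$.

### 4.1 The track

Let
$$\Gamma(t):=\big(\exp(\mathrm i\kappa_0\rho^{l/2}t)\big)_{l=0}^7\in\mathbb C^8,$$
where $\kappa_0\in[1/2,1]$ is chosen to give unit speed. For $|t-t'|\le\rho^{-7/2}$,
$$\|\Gamma(t)-\Gamma(t')\|\ge c\min\{|t-t'|,\sqrt\rho\}.$$
To see this, use coordinate $l=0$ if $|t-t'|\le1$. Otherwise, use a coordinate with $\sqrt\rho\le\rho^{l/2}|t-t'|\le1$.

All derivatives of $\Gamma$ have norm at most one. Hence the arc $|t|\le\rho^{-7/2}/2$ has an embedded tubular neighborhood of radius $c_0\sqrt\rho$.

We use the magnified coordinates $X=(u,Y):=(p,y)/\rho$, in which the tube has radius $R:=c_0\rho^{-1/2}$. Let $s(Y)$ be the distance to the magnified curve, and let $\tau(Y)$ be the arclength parameter of the nearest point. In the tube:

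- $\nabla\tau\perp\nabla(s^2)$ and $\|\nabla\tau\|=1+o(1)$;
- the second and third derivatives of $\tau$ are $o(1)$;
- $\nabla^2(s^2)$ is bounded.

The *core* is the set $\{s\le R/2,\ |\tau|\le\rho^{-9/2}/4\}$. Choose a smooth cutoff $\chi(Y)$, supported in the tube and equal to one on the core, with $\|\nabla^i\chi\|\le CR^{-i}$ for $i=1,2$.

### 4.2 The clock

Define
$$\varphi(u,\tau):=3\tanh u\cos\tau-\tfrac12\sin2\tau,\qquad F(X):=S(u)+\chi(Y)\big(S(s)+\varphi(u,\tau)\big).$$
The first two derivatives of $F$ are bounded uniformly in $\alpha$. Although $F$ is periodic along the track, the fluctuations of $u$ drive $\tau$ forward. Lemma A.10 shows that the mean advance per iteration is $\mu h$, for some $\mu\in[c,C]$.

### 4.3 The cliff and the latch

Fix smooth functions with bounded first and second derivatives as follows.

- The *cliff* $\psi$ satisfies $\psi'=0$ on $(-\infty,1]$, $\psi'\ge0$ on $[1,4]$, $\psi'=1$ on $[2,3]$, and $\psi'=-2$ on $[5,\infty)$.
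- The *barrier* $\Xi$ is supported in $[-1,2]$, and $\Xi'=2$ on $[0,1]$.
- The *switch* $\vartheta$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.
- The *wall* $\phi$ is even and convex, vanishes on $[-6,6]$, and has a large constant slope on $[7,\infty)$.

The loss function is
$$f(x):=aF(X)-\epsilon v-\psi(v)+\epsilon\omega\,\chi(Y)\,\vartheta\!\left(\frac{\tau-2\mu hN}{\sqrt{hN}}\right)\Xi\!\left(\frac v\omega\right)+\sum_{i=1}^{18}\phi(x_i). \tag{3}$$
The fourth term is the *latch*. It holds $v$ near zero until the clock reads approximately $2N$.

A function with gradient $\mathcal O(t^\nu)$ and Hessian $\mathcal O(t^{\nu-1})$ has a $\nu$-Hölder gradient with constant $\mathcal O(1)$. This applies to $aF(X)$ with $t=\rho$. It applies to the latch with $t=\omega$, because its factors vary on the scales $\sqrt\rho$, $a\sqrt N$, and $\omega$. Thus (B1) and (B3) hold with constants independent of $\alpha$ and $N$.

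We choose the slope of $\phi$ so that
$$\operatorname{sign}(x_i)\,\partial_if(x)\ge1\qquad\text{whenever }|x_i|\ge7. \tag{4}$$

## 5 Conclusion

With nondegenerate Gaussian noise, the last iterate of the SCG method has a polynomial rate on general nonconvex losses. The exact exponent ranges from $1/4$ for continuous gradients to $1/3$ for Lipschitz gradients. The averaged exponent $1/2$ is therefore unattainable in this setting.

The upper bound uses time homogeneity, so it does not cover diminishing learning rates or changing preconditioners. The lower bound uses anisotropic noise. We leave open whether other schedules, or purely isotropic additive noise, allow faster rates.

## Appendix A

### A.1 Lemmas for the upper bound

Assumption 2.1 is in force in Sections A.1–A.3.

**Lemma A.1.** Define $\tilde x_n:=x_n-\frac{\alpha\beta}{1-\beta}m_{n-1}+\frac{\alpha\delta}{1+\delta}G_{n-1}$. For any input sequence $(g_n)$,
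$$\tilde x_{n+1}=\tilde x_n-ag_n,\qquad\|\tilde x_n-x_n\|\le C\alpha\|w_n\|,\qquad\|w_{n+1}\|\le\lambda\|w_n\|+C\|g_n\|. \tag{5}$$
Consequently,
$$\mathbb E\|w_n\|^2\le C(1+\lambda^n\|w_0\|^2),\qquad\sum_{n\le N}\|w_n\|^2\le C\Big(\|w_0\|^2+\sum_{n<N}\|g_n\|^2\Big), \tag{6}$$
and
$$\Big|\mathbb E\|\tilde x_n-x\|^2-\mathbb E\|\tilde x_{n+1}-x\|^2-2aV_n(x)\Big|\le C\alpha^2(1+\mathbb E\|w_n\|). \tag{7}$$

*Proof.* Substitution gives $\tilde x_{n+1}-\tilde x_n=-\frac\alpha{1+\delta}(G_n+\delta G_{n-1})=-ag_n$. Moreover, $\|w_{n+1}\|\le\frac32\|G_n\|+\frac\beta2\|m_{n-1}\|$ and $\delta\le1/2$. This proves (5).

Iterating the last inequality in (5) gives (6). For (7), expand $\|\tilde x_n-x-ag_n\|^2$ and use $\mathbb E[g_n\mid z_n]=\nabla f(x_n)$ and $\|\nabla f\|\le M$. ∎

**Lemma A.2.** For states $z=(x,w)$ and $z'=(x',w')$, put $Q(z,z'):=\alpha^{-2}\|x-x'\|^2+\|w-w'\|^2$. For every integer $B\ge6$,
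$$\mathrm{KL}\big(P^B(z',\cdot)\,\|\,P^B(z,\cdot)\big)\le C\left(\frac QB+B(\alpha^2Q)^\nu\right).$$

*Proof.* The difference of two runs obeys the linear recursions of Algorithm 1 with input $e_n=g_n-g'_n$. We first choose deterministic inputs that make this difference vanish at time $B$. Denote differences by $\Delta$.

For $n<B-3$, let $e_n:=\Delta\tilde x_0/(a(B-3))$. By (5), $\Delta\tilde x_{B-3}=0$ and
$$\|\Delta w_{B-3}\|+\alpha^{-1}\|\Delta x_{B-3}\|\le C\sqrt Q/B.$$
The coefficient of $e_n$ in $\Delta m_n$ is nonzero. We can therefore choose the last three inputs so that
$$\Delta m_{B-3}=\Delta x_{B-3}/\alpha,\qquad\Delta m_{B-2}=\Delta m_{B-1}=0.$$
Then $\Delta x_B=0$ and $\Delta G_{B-1}=0$, so $\Delta z_B=0$. Throughout, $\|e_n\|\le C\sqrt Q/B$ and $\|\Delta x_n\|\le C\alpha\sqrt Q$.

Drive the run from $z'$ by $(\xi_n,Z_n)$. Drive the run from $z$ by the same $\xi_n$ and the shifted noise
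$$Z_n+\mathsf G(x'_n,\xi_n)-\mathsf G(x_n,\xi_n)+e_n.$$
Its final state has law $P^B(z',\cdot)$, whereas without the shift it would have law $P^B(z,\cdot)$. The claim follows from (F1), (B3), and data processing. ∎

**Lemma A.3.** Let $1\le j\le b$. Suppose that $\mathrm{TV}(P^b(z,\cdot),P^{b+j}(z,\cdot))\le1-c_1$ for all $z$ in a measurable set $\mathcal G$. Then
$$\mathrm{TV}(\mathrm{Law}\,z_N,\mathrm{Law}\,z_{N+j})\le C\sqrt{\frac b{c_1N}}+\mathbb P\big(\#\{n<N:z_n\in\mathcal G\}<N/2\big).$$

*Proof.* We may assume that $N\ge8b$. For $z\in\mathcal G$, write
$$P^b(z,\cdot)=c_1\pi_z+(1-c_1)\pi_z^0,\qquad P^{b+j}(z,\cdot)=c_1\pi_z+(1-c_1)\pi_z^1,$$
where $\pi_z,\pi_z^0,\pi_z^1$ are probability measures.

Construct two copies of the chain from $z_0$ in stages. At the start of each stage they have the same state $z$, although their iteration counts may differ. If $z\notin\mathcal G$, they take one common step. If $z\in\mathcal G$, they run a *block* as follows.

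- With probability $c_1$, draw a common endpoint from $\pi_z$. Assign the durations $(b,b+j)$ or $(b+j,b)$ with equal probability.
- Otherwise, choose $i\in\{0,1\}$ uniformly. Give both copies duration $b+ij$ and a common endpoint drawn from $\pi_z^i$.

Fill in each path using the conditional law of the chain given its duration and endpoints. Given the joint past, each copy follows $P$ for an independently chosen duration. Each copy therefore has the correct law.

Over successive blocks, the second iteration count minus the first is a random walk. Its increments are $\pm j$ with probability $c_1/2$ each, and zero otherwise. Once it hits $j$, let the copies take common steps forever. If this happens by time $N$ of the first copy, then $z_N=z'_{N+j}$.

By the reflection principle, the walk avoids $j$ for $K$ blocks with probability at most $C(c_1K)^{-1/2}$. Before the hit, every visit of the first copy to $\mathcal G$ belongs to a block of length at most $2b$. Thus $N/2$ visits force at least $N/(4b)-1$ completed blocks by time $N$. This proves the bound. ∎

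**Lemma A.4.** There is a constant $C_2$ such that, for
$$\mathcal G:=\{(x,w):b\|\nabla f(x)\|^2+\|w\|^2\le C_2\}$$
and $N\ge\alpha^{-2}$, the probability in Lemma A.3 is at most $C(b/N+\alpha^2)$.

*Proof.* Let $f_r$ be the convolution of $f$ with $\mathcal N(0,r^2I)$. By (B1) and (B3),
$$\|\nabla f_r\|\le M,\qquad\|\nabla f_r-\nabla f\|\le Cr^\nu,\qquad\|\nabla^2f_r\|\le Cr^{\nu-1}.$$
Put $q_n:=\nabla f_r(\tilde x_n)$. Since $\alpha\le r$, (5) gives $\|q_n-\nabla f(x_n)\|\le Cr^\nu(1+\|w_n\|)$.

Apply Taylor's inequality to $f_r$. Using $\alpha^2r^{\nu-1}=\alpha r^{2\nu}$ and $2\langle q,q'\rangle=\|q\|^2+\|q'\|^2-\|q-q'\|^2$, we obtain
$$\frac a2\big(\|q_n\|^2+\|\nabla f(x_n)\|^2\big)\le f_r(\tilde x_n)-f_r(\tilde x_{n+1})+\frac{C\alpha}b\big(1+\|w_n\|^2+\|g_n\|^2\big)+\zeta_n, \tag{8}$$
where $\zeta_n:=-a\langle q_n,g_n-\nabla f(x_n)\rangle$ is a martingale difference.

Let $E:=\alpha N/b$. Since $b\le7/\alpha$, we have $E\ge1/7$. Summing (8) and using (6) and (B4) gives $a\sum_{n<N}\mathbb E\|q_n\|^2\le CE$. Hence $\mathbb E(\sum_{n<N}\zeta_n)^2\le C\alpha E$.

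By Chebyshev's inequality and (B4), the three bounds
$$\sum_{n<N}\zeta_n\le E,\qquad\sum_{n<N}\|g_n\|^2\le CN,\qquad\|\tilde x_N\|\le D+1$$
fail with probabilities at most $Cb/N$, $C/N$, and $C\alpha^2$, respectively. When they all hold, (6) and (8) give
$$\sum_{n<N}\big(b\|\nabla f(x_n)\|^2+\|w_n\|^2\big)\le C_2N/2$$
for a suitable $C_2$. At least half of these states then belong to $\mathcal G$. ∎

### A.2 A theorem on time shifts

**Theorem A.5.** There is an integer $k\in[cb,b]$ such that, for $N\ge\alpha^{-2}$ and $1\le j\le k$,
$$\mathrm{TV}(\mathrm{Law}\,z_N,\mathrm{Law}\,z_{N+j})\le C\big(\sqrt{b/N}+\alpha^2\big).$$

*Proof.* We may assume that $N\ge b$. To verify the hypothesis of Lemma A.3, consider a run from a state $z_0\in\mathcal G$. By (B3),
$$\|\nabla f(x_i)\|\le Cr^\nu(1+\|x_i-x_0\|/r).$$
Set $t_j:=r^{-1}(\mathbb E\|x_j-x_0\|^2)^{1/2}$. Since $\alpha/r=r^\nu$ is of order $b^{-1/2}$, (5) and (6) give
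$$t_j\le C\sqrt{j/b}+\frac Cb\sum_{i<j}(1+t_i)\qquad(1\le j\le b).$$
Gronwall's inequality yields $\mathbb EQ(z_0,z_j)/b\le T_j:=C(j/b)e^{Cj/b}$.

We have $b^{1+\nu}\alpha^{2\nu}\le C$. Convexity of relative entropy, Lemma A.2, and Jensen's inequality therefore give
$$\mathrm{KL}\big(P^{b+j}(z_0,\cdot)\,\|\,P^b(z_0,\cdot)\big)\le C(T_j+T_j^\nu). \tag{9}$$

If $\nu=0$, then $b=6$. Take $k=1$, for which (9) is bounded by a constant.

If $\nu>0$, choose $\kappa\in(0,1]$ so that (9) is at most one for $j\le\kappa b$. The number $1/\kappa$ can be taken polynomial in the data. If $\kappa b\ge1$, take $k=\lfloor\kappa b\rfloor$. Otherwise $\alpha\ge\kappa^{(1+\nu)/(2\nu)}$, and the assertion is trivial with $k=1$ after enlarging $C$.

In the nontrivial cases, (F2) supplies the hypothesis of Lemma A.3. Lemma A.4 completes the proof. ∎

### A.3 Proof of Theorem 3.1

Put $\varepsilon_N:=\sqrt{b/N}+\alpha^2$. For $n\ge N$, (6) and (B4) give $\mathbb E\|w_n\|^2\le C$.

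Suppose that $|\Phi(x',w)|\le C(1+\|x'\|^2+\alpha^2\|w\|^2)$. By (B4), clipping $\Phi$ at $\pm C(1+D^2)$ changes $\mathbb E\Phi(z_n)$ by $\mathcal O(\alpha^2)$. Theorem A.5 thus gives
$$|\mathbb E\Phi(z_N)-\mathbb E\Phi(z_{N+j})|\le C\varepsilon_N\qquad(j\le k). \tag{10}$$

Applying (10) to $\langle x_n-x,\nabla f(x_n)\rangle$ gives $|V_N(x)-V_{N+j}(x)|\le C\varepsilon_N$. Next, sum (7) over $N\le n<N+k$ and apply (10) to $\|\tilde x_n-x\|^2$. We obtain
$$|V_N(x)|\le C\left(\varepsilon_N+\alpha+\frac{\varepsilon_N}{\alpha k}\right)\le C\left(\alpha+\frac1{r\sqrt N}\right).$$
The last inequality uses $k\ge cb$, $\alpha b\le7$, and $\alpha\sqrt b\ge r$.

For $\nu=1$, repeat the argument with the expectation of (8) in place of (7). Apply (10) to $\|\nabla f(x_n)\|^2$ and $f_r(\tilde x_n)-f_r(0)$, and use $1/b\le\alpha$.

For $\nu>0$, the overlap constant obtained from (9) is $1/(2e)$. Every other constant above is polynomial in the data, which proves the final assertion. ∎

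### A.4 Lemmas for the lower bound

From now on, $\alpha$ is sufficiently small.

**Lemma A.6.** Suppose that $g_n=q_n+Z_n$, where $q_n$ is determined by the past and $\|q_n\|\le M$. For a coordinate $i$ and $l<n$, define
$$\eta_{l,n}:=x_{n,i}-x_{l,i}+a\sum_{l<j<n}q_{j,i}.$$
Then, for $t\ge0$,
$$\mathbb P\big(|\eta_{l,n}|\ge\alpha t+C\alpha\|w_0\|\big)\le Ce^{-ct^2/(n-l)}. \tag{11}$$
If $w_0=0$ and $\epsilon,\omega\in(0,1]$ satisfy $\epsilon\omega\ge\alpha^{7/8}$, then with probability $1-o(1)$,
$$|\eta_{l,n}|\le\tfrac12a\epsilon(n-l)+\tfrac14\omega\qquad(l<n\le\alpha^{-5}). \tag{12}$$
On this event, and up to that time, the coordinate cannot cross upward an interval of length $\omega$ in which $q_{j,i}\ge\epsilon$. It cannot cross downward such an interval in which $q_{j,i}\le-\epsilon$.

*Proof.* By (5),
$$|\eta_{l,n}|\le C\alpha\Big(1+\|w_l\|+\|w_n\|+\Big\|\sum_{j=l}^{n-1}Z_j\Big\|\Big).$$
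The last inequality in (5) shows that $(\|w_n\|-\|w_0\|)_+$ has uniformly sub-Gaussian tails. This proves (11).

Each inequality in (12) fails with probability at most $C\exp(-c\epsilon\omega/\alpha)$, so a union bound applies. A prohibited crossing in $k$ steps would give
$$\omega\le-a\epsilon(k-1)+\tfrac12a\epsilon k+\tfrac14\omega.$$
This is impossible because $a\epsilon=o(\omega)$. ∎

**Lemma A.7.** Let $d=18$, $\mathsf G=\nabla f$, and $\|\nabla f\|\le M$, and suppose that (4) holds. Call a state *admissible* if $\|x\|_\infty\le8$ and $\|w\|\le\alpha^{-1/2}$.

1. Every admissible initial state satisfies (B4) with $D=40$.
2. Suppose that a run with $\|x_0\|_\infty\le7$ and $w_0=0$ has $V_n(x)\ge t>\alpha^2$ for some $n\ge N$ and $\|x\|\le D$. Then some admissible initial state gives $V_N(x)\ge t-\alpha^2$. The same holds for $U_n$.

*Proof.* Put $A:=\max\{7,\|x_0\|_\infty\}$. Suppose that $x_{n,i}\ge A+t$, where $t\ge1$. At the last time $l<n$ with $x_{l,i}\le A$, condition (4) gives $\eta_{l,n}\ge t+a(n-l-1)$. Sum (11) over $l$, and argue similarly for negative values. This gives
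$$\mathbb P(\|x_n\|_\infty\ge A+t)\le Ce^{-ct/\alpha}\qquad(t\ge1).$$
The first assertion follows because $9\sqrt{18}<40$.

For the second, $z_{n-N}$ is admissible except with probability $Ce^{-c/\alpha}$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(\alpha^2)$ to either measure. Conditioning on $z_{n-N}$ and using the Markov property gives the required initial state. ∎

Let $x^\circ:=(0,0,4)$. We say that a run *falls during* $[n_-,n_+]$ if:

- $|v_{n_-}|\le1$ and $|v_{n_+}-4|\le3/2$;
- the values of $p^2+\|y\|^2$ at these two times differ by at most one;
- $\|\nabla f(x_n)\|\ge1$ for at least $c/\alpha$ indices between them.

**Lemma A.8.** In the setting of Lemma A.7, suppose that a run from $\|x_0\|_\infty\le7$ and $w_0=0$ falls during a deterministic interval $[n_-,n_+]$ with probability at least $0.999$. Then the maxima of $V_n(x^\circ)$ and $U_n$ on this interval are both at least
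$$\frac c{\alpha(n_+-n_-)}-C\alpha.$$

*Proof.* On the fall event, $\|x_n-x^\circ\|^2$ decreases by at least $9-9/4-1>5$ between the endpoints. By (B4), the complementary event contributes an expected increase of at most $0.001\cdot44^2+o(1)$.

Thus $\mathbb E\|\tilde x_n-x^\circ\|^2$ decreases by at least two. Summing (7) proves the assertion for $V_n$. The third condition in the definition of a fall proves it for $U_n$. ∎

The next lemma shows that the clock has a preferred direction. Define
$$\mathcal L:=\tfrac12\partial_u^2+A_1\partial_u+A_2\partial_\tau,$$
where
$$A_1:=-S'(u)-\partial_u\varphi,\qquad A_2:=-\partial_\tau\varphi=3\tanh u\sin\tau+\cos2\tau.$$

**Lemma A.9.** There are $c_*>0$ and a smooth function $\Psi(u,\tau)$ such that
$$\inf\mathcal L\Psi>0,\qquad|\Psi-c_*\tau|\le C(1+|u|),$$
and the derivatives of $\Psi$ of orders one to three are bounded.

*Proof.* The operator is invariant under $(u,\tau)\mapsto(-u,\tau+\pi)$, and $|A_1|\le4$. Moreover:

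- $A_2\ge1/2$ when $\operatorname{dist}(\tau,\pi\mathbb Z)\le1/10$;
- $A_2\ge2\sin\tau+1-2\sin^2\tau\ge1$ when $u\ge1$ and $\tau\in[0,\pi]$.

Let $e_1(u):=e^{-1/(u-1)}$ for $u>1$, and $e_1(u):=0$ otherwise. With $t=u-1>0$,
$$\tfrac12e_1''-4|e_1'|=\big(\tfrac12t^{-4}-t^{-3}-4t^{-2}\big)e_1\ge-(K_1-1)e_1$$
for a sufficiently large $K_1$. Hence $\mathcal L(e^{K_1\tau}e_1)\ge e_1$ on $\mathbb R\times[0,\pi]$.

Let $e_2(u)$ be smooth, equal to $e^{10u}$ for $u\le2$, and constant for $u\ge3$. Then $\mathcal Le_2$ is bounded, and it is positive for $u\le2$. Since $e_1\ge1/e$ for $u\ge2$, the function
$$\Psi_0:=e_2+K_2e^{K_1\tau}e_1$$
satisfies $\mathcal L\Psi_0>0$ on the strip when $K_2$ is large.

Multiply $\Psi_0$ by a cutoff in $\tau$ that is supported in $(0,\pi)$ and equals one on $[1/20,\pi-1/20]$. Extend the product by the symmetry above, and call the result $\Psi_1$.

Choose a smooth function $J(\tau)$ whose derivative is nonnegative and $\pi$-periodic, equals one within $1/20$ of $\pi\mathbb Z$, and vanishes farther than $1/10$ from $\pi\mathbb Z$. For large $K_3$, we have $\mathcal L(\Psi_1+K_3J)>0$ everywhere.

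Finally, $-\mathcal LS(u)$ is bounded and tends to one as $|u|\to\infty$, uniformly in $\tau$. Periodicity and compactness show that $\Psi:=\Psi_1+K_3J-\varepsilon S(u)$ has the required properties for small $\varepsilon>0$. ∎

**Lemma A.10.** The constants $\sigma$ and $\Lambda$ can be chosen so that the following holds. Run Algorithm 1 on $aF((p,y)/\rho)$ from $(p_0,y_0)=(0,\Gamma(0))$ and $w_0=0$. There is $\mu\in[c,C]$ such that, under (2), with probability at least $1-10^{-4}$,
$$Y_n\text{ lies in the core},\qquad|u_n|\le R,\qquad|\tau(Y_n)-\mu hn|\le C\sqrt{hN}\qquad(n\le3N).$$

*Proof.* In magnified coordinates, (5) reads
$$\tilde X_{n+1}=\tilde X_n-h\nabla F(X_n)-\sqrt h\,Z_n,\qquad\|X_n-\tilde X_n\|\le C\sqrt h\,\|w_n\|. \tag{13}$$

*Step 1: a periodic chain.* Unroll the tube, so that $\tau$ ranges over $\mathbb R$ and different values of $\tau$ represent different points. The resulting space is locally Euclidean. On it, use the potential $F_0:=S(u)+S(s)+\varphi(u,\tau)$. Put $\ell:=(K^2+u^2+s^2)^{1/2}$, where $K$ is a large constant.

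Modify the algorithm in two ways:

- Replace $Z_n$ by zero if $\|Z_n\|>R^{1/4}$.
- If a step gives $\ell(\tilde X)>R/4$, reset $u$, $s$, and $w$ to zero, keeping $\tau(\tilde X)$.

We can then restrict the state space to $\ell(\tilde X)\le R/4$ and $\|w\|\le CR^{1/4}$. Every step is well defined and stays within $\{s\le R/2\}$.

Advancing the track by $2\pi$ in $\tau$ is a rotation of $\mathbb C^8$. Let this rotation act on $w$ as well. It preserves $F_0$, the noise law, and both modifications. The modified chain therefore induces a Markov chain modulo this symmetry.

*Step 2: confinement.* We have $\|\nabla\ell\|\le1$, $\|\nabla^2\ell\|\le C/K$, and
$$\langle\nabla\ell,\nabla F_0\rangle\ge\frac{|u|+s-5}\ell.$$
The right side is at least $1/2$ when $\ell$ exceeds a constant.

Set $\hat\ell:=\ell(\tilde X)+h^{5/4}\|w\|$. For small $h$, (5) and (13) bound its increment before any reset by
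$$-h\langle\nabla\ell,\nabla F_0\rangle(\tilde X)-\frac{1-\lambda}2h^{5/4}\|w\|-\sqrt h\,\langle\nabla\ell(\tilde X),Z\rangle+Ch(K^{-1}+h^{1/4})(1+\|Z\|^2).$$
The first two terms sum to at most $-h/2$ outside a set on which $\hat\ell\le C$. On that set, their sum is at most $Ch$.

Choose $K$ and $\Lambda$ large and $\theta>0$ small, uniformly for $\sigma\le1$. Gaussian integration bounds the expected exponential of $\theta$ times the last two terms by $e^{\theta h/4}$. The truncation contributes only $o(h)$ to this expectation. A reset decreases $\hat\ell$, so
$$\mathbb E[e^{\theta\hat\ell_{n+1}}\mid z_n]\le e^{-\theta h/4}e^{\theta\hat\ell_n}+Ch. \tag{14}$$

Let $B:=\lceil1/h\rceil$ and $\mathcal U:=(e^{\theta\hat\ell}+\|w\|^2)^{1/2}$. By (5), (14), and Jensen's inequality, both $\mathcal U^2$ and $\mathcal U$ satisfy the drift condition in (F3) for the $B$-step kernel. The constants are independent of $\alpha$.

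From any fixed sublevel set of $\mathcal U$, we also have $\sup_n\mathbb E\,\mathcal U(z_n)^2\le C$. Since (14) holds before resetting, the probability of a modification at a given step is at most $C\exp(-c\sqrt R)$. This is smaller than every power of $\alpha$.

*Step 3: fluctuations.* Take two states in a fixed sublevel set of $\mathcal U$. By symmetry, we may assume that both have $\tau(\tilde X)\in[0,2\pi)$. Then $Q\le C/h$. Lemma A.2 and (F2) give a positive overlap for their unmodified $B$-step laws, uniformly in $\alpha$. Modifications have probability $o(1)$ during these steps. Thus (F3) applies to the $B$-step quotient chain, whose kernel we denote by $\mathcal K$.

Write $\tau_n:=\tau(\tilde X_n)$. By (13), its increment is a martingale difference of conditional variance $\mathcal O(h)$, plus a term bounded by $Ch(1+\|Z_n\|^2)$. Hence
$$\mathbb E\Big[\max_{j\le B}|\tau_{n+j}-\tau_n|^2\,\Big|\,z_n\Big]\le C. \tag{15}$$

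Let $H(z):=\mathbb E_z[\tau_B-\tau_0]$, and let $\bar H$ be its invariant mean. By (F3), the series $\hat H:=\sum_{i\ge0}(\mathcal K^iH-\bar H)$ converges and satisfies $|\hat H|\le C\mathcal U$. The process
$$\tau_{iB}-i\bar H+\hat H(z_{iB})$$
is a martingale whose increments have bounded second moments.

Put $\mu:=\bar H/(hB)$. Apply Doob's inequality to this martingale. Bound the maxima of $\hat H^2$ and of the squared displacements within blocks by their sums over the blocks. Together with (15), this gives
$$\mathbb E\max_{n\le3N}|\tau_n-\mu hn|^2\le ChN. \tag{16}$$

*Step 4: positive speed.* Apply Taylor's formula to the function $\Psi$ of Lemma A.9. By (13), the tube estimates, and $\mathbb E\|w_n\|\le C$,
$$\mathbb E[\Psi(\tilde X_{n+1})-\Psi(\tilde X_n)]\ge h\big(\inf\mathcal L\Psi-C\sigma^2-C\sqrt h-o(1)\big).$$
Here $C$ is independent of $\sigma\le1$ and $\Lambda$. Resets contribute $o(h)$, because each changes $\Psi$ by at most $CR$ and their probability was bounded in Step 2.

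Fix $\sigma$ small and $\Lambda$ large so that the right side is at least $ch$. Since the expected absolute value of the first coordinate of $\tilde X_n$ is bounded, it follows that $\mathbb E\tau_n\ge chn-C$ for all $n$. Therefore $\mu\ge c$, while (15) gives $\mu\le C$.

*Step 5: return to the algorithm.* With probability $1-o(1)$, no modification occurs before time $3N$. Apply Markov's inequality to (16). On the resulting event, $|\tau_n|\le ChN\le C\rho^{-4}$, so the modified chain stays in the core and agrees with the original algorithm. Finally, $|\tau(Y_n)-\tau_n|\le CR^{1/4}=o(\sqrt{hN})$. ∎

### A.5 Proofs of Theorem 3.2 and Proposition 3.3

*Proof of Theorem 3.2.* We obtain the two terms from separate loss functions.

*The term $1/(r\sqrt N)$.* Assume (2). Run Algorithm 1 on (3) from $x_0=(0,\Gamma(0),0)$ and $w_0=0$.

First consider a reference process in which the $y$-gradient of the latch is omitted. With probability at least $1-10^{-4}-o(1)$, its $(p,y)$-coordinates satisfy Lemma A.10 and its $v$-coordinate satisfies (12). Call this set of paths $\mathcal E$.

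On $\mathcal E$, for a suitable constant $C_3$, the switch equals one up to
$$n_-:=\lfloor2N-C_3\sqrt{N/h}\rfloor,$$
and it equals zero from
$$n_0:=\lceil2N+C_3\sqrt{N/h}\rceil$$
through time $3N$. Lemma A.6 has the following consequences.

1. Before $n_-$, we have $\partial_vf=\epsilon$ on $[0,\omega]$. Thus $v_n\le\omega$ for $n\le n_-$.
2. At all times up to $3N$, we have $\partial_vf=-\epsilon$ on $[-2\omega,-\omega]$ and $\partial_vf\ge\epsilon$ for $v\ge5$. Thus $-2\omega\le v_n\le5+\omega$.
3. After $n_0$, we have $\partial_vf\le-\epsilon$ for $v\le4$. By (12), $v$ reaches $4$ by time $n_+:=n_0+\lceil10/(a\epsilon)\rceil$. It then stays above $4-\omega$.
4. Because the gradient is bounded, (12) shows that crossing $[2,3]$ takes at least $c/\alpha$ iterations. On that interval, $\|\nabla f\|\ge1$.

Since $\epsilon\ge c\sqrt h$ and $1/a\le C\sqrt N$,
$$n_+-n_-\le C\sqrt{N/h}=o(N).$$
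In particular, $[n_-,n_+]\subset[N,3N]$, and every path in $\mathcal E$ falls during this interval.

We now restore the omitted force. On $\mathcal E$, it is nonzero for at most $C\sqrt{N/h}$ iterations, and its norm is at most $C\epsilon\omega/(a\sqrt N)$. The sum of its squared norms is therefore at most
$$\frac{C\alpha^{-1/4}}{\sqrt{hN}}\le C\alpha^{1/4}.$$

Consider an intermediate process that applies the force only as long as this budget is respected. By (F1) and (F2), its path law is within $o(1)$ in total variation of the reference law. It assigns the same probability to $\mathcal E$ as the true process, because their transitions agree along every path in $\mathcal E$.

The true process therefore falls with probability at least $0.999$. Since $\alpha\sqrt{N/h}$ is of order $r\sqrt N$, Lemma A.8 gives
$$\sup_{n\ge N}V_n(x^\circ)\ge\frac c{r\sqrt N}-C\alpha,\qquad\sup_{n\ge N}U_n\ge\frac c{r\sqrt N}-C\alpha. \tag{17}$$

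*The term $\alpha$.* Take $f(x)=S(\|x\|)+\sum_i\phi(x_i)$, with $x_0=0$ and $w_0=0$. This function is convex, has a Lipschitz gradient, and is minimized at zero. Hence $U_n\le CV_n(0)$. Expanding the square in (5) and using $\operatorname{tr}\Sigma\ge1$ gives
$$\mathbb E\|\tilde x_{n+1}\|^2-\mathbb E\|\tilde x_n\|^2\ge a^2-2aV_n(0)-C\alpha^2\sqrt{V_n(0)}.$$
If $V_n(0)\le a/4$ for all large $n$, then $\mathbb E\|\tilde x_n\|^2\to\infty$. This contradicts Lemma A.7. Thus $V_n(0)>a/4$ infinitely often.

On $\|x\|\le D$, we also have $\langle x,\nabla f(x)\rangle\le C\|\nabla f(x)\|^2$. By (B4), $U_n\ge c\alpha$ at the same times.

Use (17) when $1/(r\sqrt N)$ exceeds a sufficiently large multiple of $\alpha$, in which case (2) holds. Use the second loss function otherwise. Lemma A.7 moves the resulting bound to iteration $N$ and verifies (B4). ∎

*Proof of Proposition 3.3.* Put
$$e_*:=\frac{1+\nu}{4+2\nu},\qquad e':=\frac\nu{1+2\nu}.$$
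Since $\nu\le1$, we have $e'\le e_*$. Theorem 3.1 with $\alpha=N^{-e_*}$ gives the upper bound. For the lower bound, we consider three cases.

*Case 1: $\alpha\ge N^{-1/2}$.* Theorem 3.2 applies, and its right side is at least $cN^{-e_*}$.

*Case 2: $N^{e'-1}\le\alpha<N^{-1/2}$.* Apply (17) with $\lceil\alpha^{-2}\rceil$ in place of $N$, and use Lemma A.7 to move the bound to iteration $N$. The resulting lower bound is $c\alpha^{\nu/(1+\nu)}\ge cN^{-e'}$.

*Case 3: $\alpha<N^{e'-1}$.* Then $N\le\alpha^{-3/2}$. Put
$$\epsilon:=\min\{1,1/(2aN)\}\ge c\sqrt\alpha,\qquad f(x):=-\epsilon v-\psi(v)+\sum_i\phi(x_i),$$
and start from the zero state.

Apply Lemma A.6 with $\omega=1/10$. With probability $1-o(1)$, we have $|v_N|\le1$, and $v$ descends the cliff by time $N+\lceil10/(a\epsilon)\rceil$, as in the preceding proof. This time is $\mathcal O(\alpha^{-3/2})$, so (11) shows that the other coordinates remain $o(1)$ with probability $1-o(1)$.

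The run therefore falls during $[N,N+\lceil10/(a\epsilon)\rceil]$. Lemmas A.8 and A.7 give a lower bound of $c\epsilon\ge c'N^{-e'}$.

All three cases apply to both measures when $\nu=1$. ∎
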